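\documentclass[a4paper,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{EXAMPLE}{Example}
\newenvironment{example}{\begin{EXAMPLE}\rm}{\end{EXAMPLE}}

\newcommand{\sff}{\mathsf{f}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Minimum Distance of Irregular Generalized LDPC Code Ensembles: A Sharper Bound, and Limit Theorems at Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gallager-type generalized LDPC ensembles of positive rate, with variable node degree $q$ and a mixture of check node types. The known lower bound on their relative minimum distance is the first zero $\alpha^*$ of the growth rate of the average weight distribution. When $q\ge3$, or all local distances are at least $3$, we raise this bound strictly unless a balance condition holds. The condition fails for every mixture of Hamming codes of different lengths, and an example shows that $\alpha^*$ can be too small by an arbitrarily large factor. We then take $q$ fixed and sufficiently large, with rate bounded away from $0$ and $1$. The local codes are assumed to have comparable edge fractions, comparable lengths polynomial in $q$, and nonconstant dual words of relative weight bounded away from $0$ and $1$. In this regime we determine the minimum distance up to an additive error that is bounded in probability. The relative distance converges to a constant given by density evolution. Its unnormalized fluctuations are Gaussian, of the order of the square root of the block length, if the ensemble is unbalanced at that constant, and bounded in probability otherwise.
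\end{abstract}

\section{Introduction}
Generalized low-density parity-check (GLDPC) codes, due to Tanner \cite{Tanner}, allow the check nodes (CNs) of Gallager's construction \cite{Gallager} to carry arbitrary linear codes. Mixing several CN types gives the designer control over both the rate and the decoding threshold. It is therefore useful to know what such a mixture does to the minimum distance.

The standard lower bound comes from the average weight distribution. Gallager's argument was carried over to regular GLDPC codes in \cite{BPZ,LZ}. Mulholland, Flanagan and Paolini \cite[Theorem~1]{MFP} extended it to mixtures of CN types with variable nodes (VNs) of a common degree $q$. At block length $N$ their bound is $\alpha^*N$, where $\alpha^*$ is the first zero of the growth rate studied in \cite{FPCF}.

Less is known in the other direction. For regular LDPC codes, Barak and Burshtein \cite{BB} and Rathi \cite{Rathi} used the second moment to find codewords of relative weight just above $\alpha^*$ with positive probability, under conditions checked numerically. In recent work on list decoding, Silas \cite{Silas} obtains high-probability existence results for LDPC codes from the second moment, after discarding codes with low-weight words. For irregular LDPC ensembles, Di, Montanari and Urbanke \cite{DMU} found by statistical physics methods that the typical and average weight distributions differ. For dense random linear codes, the minimum distance follows a discrete Gumbel law \cite{HHLT}.

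This paper contains two results on the ensemble of \cite[Theorem~1]{MFP}. Theorem~\ref{thm:all} applies when $q\ge3$ or all local distances are at least $3$. It replaces $\alpha^*$ by a constant that is strictly larger unless the ensemble is \emph{balanced} at $\alpha^*$. Theorem~\ref{thm:main} is the main result. For sufficiently large fixed $q$, and local codes satisfying the conditions of Section~\ref{sec:statement}, it identifies the limit $\alpha^\circ$ of $\dmin/N$ and shows that
\[
\frac{\dmin-\alpha^\circ N}{\sigma_N}\Rightarrow\mathcal N(0,1)\ \text{ with }\sigma_N\asymp\sqrt N,
\qquad\text{or}\qquad
\dmin=\alpha^\circ N+\frac{\log N}{2|y^\circ|}+O_P(1),
\]
according as the ensemble is unbalanced or balanced at $\alpha^\circ$. Here $y^\circ$ is a constant defined together with $\alpha^\circ$, and $O_P(1)$ means bounded in probability. We do not compute how large $q$ must be, and for small $q$ we prove only the lower bound.

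Several ingredients are borrowed. Conditioning a first moment on local statistics is familiar from random constraint satisfaction (see, e.g., \cite{DSS}). The formula for $\alpha^\circ$ is the one suggested by the statistical physics approach of \cite{DMU}. Cluster expansions for LDPC codes appear in \cite{KM}, and were combined with graph expansion in \cite{MV}. The central limit theorem uses Stein's method in the semigroup form of \cite{NP}. The main new step is Lemma~\ref{lem:key}. It shows that, to second order, the number of codewords of a given weight agrees with a truncated MacWilliams sum, even after the ensemble is reweighted by an exponentially varying function of the graph.

\section{Preliminaries and Notation}
Logarithms are natural, $h$ is the binary entropy function, and $|x|$ is Hamming weight. We write ``whp'' for ``with probability tending to one as $N\to\infty$''.

\subsection{The Ensemble}
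A CN of type $t$ carries a binary linear code $\code_t$ with length $s_t$, redundancy $n_t$, minimum distance $r_t\ge2$ and weight enumerator $A^{(t)}(z)$. There are finitely many types, no coordinate of any $\code_t$ is identically zero, and $s=\max_ts_t$. A fraction $\rho_t>0$ of the edges meet CNs of type $t$.

The Tanner graph has $N$ VNs and $q\ge2$ layers of CNs. Each layer has $\rho_tN/s_t$ CNs of type $t$, and $N$ is restricted so that these numbers are integers. The $N$ sockets of layer $\ell$ are joined to the VNs by a uniformly random bijection $\pi_\ell$, independently for each $\ell$. Up to a relabelling of the VNs, this is Ensemble~1 of \cite{MFP}. The $i$th socket of a CN of type $t$ is said to have \emph{class} $(t,i)$.

For a CN $c$ we write $\code(c)$ for its code and $n(c)$ for its redundancy. The design rate is $R=1-q\sum_t\rho_tn_t/s_t$, and we assume $R>0$. We put $M=\sum_cn(c)=(1-R)N$, and denote by $Z_d$ the number of codewords of weight $d$.

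\subsection{Growth Rate and Balance}
Define
\[
\mu_{t,i}(z)=\frac{1}{A^{(t)}(z)}\sum_{x\in\code_t:\,x_i=1}z^{|x|},
\qquad
\sff(z)=\sum_{t,i}\frac{\rho_t}{s_t}\,\mu_{t,i}(z).
\]
The function $\sff$ is strictly increasing, with $\sff(0)=0$ and $\sff(1)=1/2$. For $0<\alpha\le1/2$, the growth rate of $\E Z_d$ at $d\approx\alpha N$ is \cite{MFP,FPCF}
\begin{equation}\label{eq:G}
G(\alpha)=(1-q)h(\alpha)+q\min_{z>0}\Big[\sum_t\frac{\rho_t}{s_t}\log A^{(t)}(z)-\alpha\log z\Big].
\end{equation}
The minimum is attained at $z=\sff^{-1}(\alpha)$, and $G(1/2)=R\log2$. When $G$ is negative near $0$, its smallest positive zero is denoted by $\alpha^*$.

We call the ensemble \emph{balanced at $\alpha$} if $\mu_{t,i}(\sff^{-1}(\alpha))=\alpha$ for every class $(t,i)$. An ensemble built from one local code with a transitive automorphism group is balanced at every $\alpha$. Two standard estimates will be used repeatedly.

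\begin{lemma}\label{lem:basic}
Consider a direct sum of codes $\code(c)$ with lengths at most $s$, minimum distances at least $r\ge2$, and total length $N$. The probability that it contains a uniformly random word of weight $w$ is at most
\begin{equation}\label{eq:small}
\big(e\,(sw/N)^{1-1/r}\big)^w\qquad\text{if }1\le w\le N/s,
\end{equation}
and for every $w$ it is at most
\begin{equation}\label{eq:dual}
(N+1)\prod_c2^{-n(c)}\sum_{u\in\code(c)^\perp}(1-2w/N)^{|u|}.
\end{equation}
\end{lemma}

\begin{proof}
If $sz\le1$, then $A^{(t)}(z)\le1+\sum_{k\ge r}(s_tz)^k/k!\le\exp((s_tz)^r)$. So the direct sum has at most $z^{-w}\exp(Ns^{r-1}z^r)$ words of weight $w$. Choosing $(sz)^r=sw/N$ and dividing by $\binom Nw\ge(N/w)^w$ gives \eqref{eq:small}.

The product in \eqref{eq:dual} is the probability that the direct sum contains a word with independent Bernoulli$(w/N)$ entries. Such a word has weight $w$ with probability at least $1/(N+1)$.
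\end{proof}

\section{Minimum Distance Results for Arbitrary VN Degree}
The \emph{profile} of a VN is the list of the classes of its $q$ sockets. The average $\E Z_d$ can be dominated by graphs with atypical profile frequencies, and removing these graphs improves the bound.

Let $T_1,\dots,T_q$ be independent random classes, each equal to $(t,i)$ with probability $\rho_t/s_t$. For a binary variable $X$ jointly distributed with them, let $\xi^\ell_t$ be the vector with entries $\E[X\mid T_\ell=(t,i)]$, $1\le i\le s_t$. Let $H_t(\xi)$ be the largest entropy of a distribution on $\code_t$ with mean $\xi$, or $-\infty$ if there is none. Define
\begin{equation}\label{eq:G1}
G_1(\alpha)=\max_{X:\,\E X=\alpha}\Big[H(X\mid T_1,\dots,T_q)-\sum_{\ell}H(X\mid T_\ell)+\sum_{\ell,t}\frac{\rho_t}{s_t}H_t(\xi_t^\ell)\Big].
\end{equation}

\begin{theorem}\label{thm:all}
Suppose that $q\ge3$, or that $r_t\ge3$ for all $t$. Then there is a smallest $\alpha_1\in(0,1/2]$ with $G_1(\alpha_1)\ge0$, and
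\[
\Pr(\dmin\le\alpha N)\to0\qquad\text{for every }\alpha<\alpha_1.
\]
Moreover $\alpha_1\ge\alpha^*$, with equality if and only if the ensemble is balanced at $\alpha^*$.
\end{theorem}

\begin{proof}
Let $r=\min_tr_t$, so that $q(1-1/r)>1$. By \eqref{eq:small}, for $w\le N/s$,
\[
\E Z_w\le\big[(eN/w)\,e^q(sw/N)^{q(1-1/r)}\big]^w .
\]
Hence for some $\beta_0>0$ we have $G<0$ on $(0,\beta_0]$ and $\sum_{1\le w\le\beta_0N}\E Z_w\to0$.

We next compare $G_1$ with $G$. Since the $T_\ell$ are independent, the first two terms in \eqref{eq:G1} equal
\[
(1-q)h(\alpha)-\Big[\sum_\ell H(T_\ell\mid X)-H(T_1,\dots,T_q\mid X)\Big].
\]
This is at most $(1-q)h(\alpha)$, with equality exactly when the $T_\ell$ are conditionally independent given $X$. With $z=\sff^{-1}(\alpha)$, Gibbs' inequality gives $H_t(\xi)\le\log A^{(t)}(z)-\sum_i\xi_i\log z$, with equality exactly when $\xi_i=\mu_{t,i}(z)$ for all $i$. Adding these bounds yields $G_1(\alpha)\le G(\alpha)$.

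Suppose that equality holds. Then $\E[X\mid T_\ell=(t,i)]=\mu_{t,i}(z)$ for all $\ell$. So for each class, $p(X)=\Pr(T_\ell=(t,i)\mid X)$ does not depend on $\ell$. As $T_1,T_2$ are both independent and conditionally independent, $\E[p(X)^2]=(\E p(X))^2$. Thus $X$ is independent of $T_1$, and every $\mu_{t,i}(z)$ equals $\alpha$. Conversely, if the ensemble is balanced at $\alpha$, an independent $X$ attains equality.

The bracket in \eqref{eq:G1} is upper semicontinuous on the compact set of all joint laws in which each $T_\ell$ has the prescribed marginal. So $G_1$ is upper semicontinuous. It is negative on $(0,\alpha^*)$, and $G_1(1/2)=R\log2$ because every ensemble is balanced at $1/2$. Hence $\alpha_1$ exists and $\alpha_1\ge\alpha^*$. Equality means $G_1(\alpha^*)=G(\alpha^*)$, which is balance at $\alpha^*$.

Finally, condition on the profiles of all VNs. The $\pi_\ell$ become independent uniform class-preserving bijections. Fix an empirical joint law of (bit, profile). At most $e^{NH(X\mid T_1,\dots,T_q)}$ words have this law. By the method of types, each of them satisfies layer $\ell$ with probability at most a polynomial in $N$ times
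\[
\exp\Big(N\sum_t\frac{\rho_t}{s_t}H_t(\xi^\ell_t)-NH(X\mid T_\ell)\Big).
\]
There are polynomially many empirical laws, and the profile frequencies converge in probability to the product law. By semicontinuity and compactness, whp the conditional expected number of codewords with weight in $[\beta_0N,\alpha N]$ is exponentially small.
\end{proof}

The hypothesis leaves out only the case where $q=2$ and some $r_t=2$. In that case $\E Z_2$ tends to a positive constant, so the union bound does not exclude codewords of bounded weight.

\begin{example}\label{ex:hamming}
Let $0<z<1$ and $\theta=(1-z)/(1+z)$. Write $\mu_{t,i}(z)=zb/(1+zb)$. The MacWilliams identity gives
\[
\frac{1+b}{1-b}=\theta^{1-s_t}
\qquad\text{and}\qquad
\frac{1+b}{1-b}=\theta+\theta\,\frac{\theta^{-k}-1}{k}
\]
for a single parity-check (SPC) code and for a Hamming code of length $2k-1$, respectively. Both expressions increase strictly with the length. So an ensemble containing two SPC codes, or two Hamming codes, of different lengths is unbalanced at every $\alpha<1/2$. In particular $\alpha_1>\alpha^*$ for the proper mixtures in \cite[Example~1]{MFP}.
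\end{example}

\begin{example}
We show that the true relative distance can exceed $\alpha^*$ by any factor. Fix a large $q$, and a Hamming code $\code_2$ with $qn_2/s_2\le1/4$. Mix it with an SPC code of length $s_1=\frac34q\rho^{1-q}$ and edge fraction $\rho$, where $1/\rho$ is a large even integer. Then $R\ge1/2$. Inserting $A^{(1)}(z)\ge(1+z)^{s_1}/2$ and $A^{(2)}\ge1$ in \eqref{eq:G} gives, as $\rho\to0$,
\[
G(\rho^q)\ge(1-q)h(\rho^q)+q\rho\,h(\rho^{q-1})-\tfrac43\rho^q\log2=\rho^q\big(1-\tfrac43\log2+o(1)\big)>0 .
\]
Thus $\alpha^*<\rho^q$. We claim that $\dmin>\beta_0N$ whp, for some $\beta_0>0$ independent of $\rho$. Below, $K$ denotes constants independent of $\rho$ and $N$.

Condition on the CN type that each VN meets in each layer, assuming typical frequencies. Call a VN \emph{pure} if it meets only SPC nodes. Consider words of weight $\alpha N=\gamma\rho^qN\le\beta_0N$, with $p\rho^qN$ ones on pure VNs and $\beta N$ ones elsewhere. Apply \eqref{eq:small} separately to the two parts of each layer. Each one on a Hamming socket contributes a factor at most $K\beta^{2/3}$. If $q\gamma\le1$, each one on an SPC socket contributes at most $e\sqrt{q\gamma}$.

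For $\gamma\le1/(100q)$ and small $\rho$, the expected number of codewords of weight $\alpha N$ is therefore at most
\[
\Big[\frac{2e}{\alpha}\big(e\rho\sqrt{q\gamma}+K\alpha^{2/3}\big)^q\Big]^{\alpha N}\le\Big[\frac{2e}{\gamma}(9q\gamma)^{q/2}\Big]^{\alpha N}.
\]
For large $q$, the sum of these bounds tends to zero.

Now let $\gamma>1/(100q)$. Summing the Hamming factors over the positions of the $\beta N$ ones gives at most
\[
\big[K(\rho^{q-1}\beta^{-1/3}+\beta^{1/3})\big]^{\beta N}\le\exp\big(N(-200q\beta+K\rho^{3q-3})\big),
\]
provided that $\beta_0$ is small. If $\beta\ge\rho^q/(200q)$, this outweighs the $2^{(1+o(1))\rho^qN}$ choices on the pure VNs. Otherwise $p\ge1/(200q)$. Applying \eqref{eq:dual} to the SPC nodes then bounds the total exponent by
\[
\rho^q\Big[h(p)+\frac43\log\frac{1+e^{-3qp/2}}{2}\Big]+K\rho^{3q-3}.
\]
The second term in the bracket is below a negative absolute constant, which handles all $p$ below an absolute constant $p_0$. For $p\ge p_0$ it tends uniformly to $-\frac43\log2$ as $q\to\infty$. So for large $q$ and small $\rho$ the exponent is uniformly negative, which proves the claim.
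\end{example}

\section{Minimum Distance Results for Large VN Degree}

\subsection{Statement of the Main Theorem}\label{sec:statement}
For $0<\kappa<1/2$, call the ensemble \emph{$\kappa$-admissible} if
\begin{itemize}
\item $\kappa\le R\le1-\kappa$ and $s\le q^{1/\kappa}$;
\item $\rho_t\ge\kappa$ and $s_t\ge\kappa s$ for all $t$;
\item every nonconstant word of every $\code_t^\perp$ has at least $\kappa s$ ones and at least $\kappa s$ zeros.
\end{itemize}
This allows mixtures of SPC, Hamming and extended Hamming codes of comparable lengths. Let $\delta<1/2$ be the Gilbert--Varshamov distance, defined by $h(\delta)=(1-R)\log2$.

For $z>0$ we define random variables $a_k,b_k$ by density evolution, starting from $b_0=1$. The variable $a_k$ is $z$ times a product of $q-1$ independent copies of $b_k$. To obtain $b_{k+1}$, choose a class $(t,i)$ with probability $\rho_t/s_t$, take independent copies $a_k^{(l)}$ of $a_k$, and set
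\begin{equation}\label{eq:DE}
b_{k+1}=\frac{\sum_{x\in\code_t:\,x_i=1}\prod_{l\ne i}(a_k^{(l)})^{x_l}}{\sum_{x\in\code_t:\,x_i=0}\prod_{l\ne i}(a_k^{(l)})^{x_l}} .
\end{equation}
With $a_k$ and $b_k$ independent, put
\[
\omega(z)=\lim_{k\to\infty}\E\frac{a_kb_k}{1+a_kb_k},
\qquad
\psi(y)=R\log2+\int_0^y\omega(e^\xi)\,\mathrm d\xi .
\]

\begin{theorem}\label{thm:main}
For every $\kappa$ there is a $q_0$ such that the following holds for every $\kappa$-admissible ensemble with $q\ge q_0$. The limit $\omega$ exists on $[\delta/2,1]$, and $\psi(y)=y\psi'(y)$ has exactly one solution $y^\circ\in[\log(\delta/2),0)$. Put $\alpha^\circ=\omega(e^{y^\circ})$. Then $\dmin/N\to\alpha^\circ$ in probability. More precisely:
\begin{enumerate}
\item[(a)] $\dmin=D+O_P(1)$, where $D$ is the function of the Tanner graph given in \eqref{eq:D}.
\item[(b)] If the ensemble is not balanced at $\alpha^\circ$, then $\sigma_N^2=\Var D$ lies between two positive multiples of $N$ for large $N$, and $(\dmin-\alpha^\circ N)/\sigma_N$ converges in distribution to $\mathcal N(0,1)$.
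\item[(c)] If the ensemble is balanced at $\alpha^\circ$, then
\[
\dmin=\alpha^\circ N+\frac{\log N}{2|y^\circ|}+O_P(1).
\]
If it is balanced at every $\alpha\in(0,1/2]$, then also $\alpha^\circ=\alpha^*$ and $|y^\circ|=G'(\alpha^*)$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:all} implies $\alpha^\circ\ge\alpha_1$. So for admissible ensembles with $q\ge q_0$, a single Hamming code gives $\alpha^\circ=\alpha^*$ and bounded fluctuations, whereas the mixtures of Example~\ref{ex:hamming} give $\alpha^\circ>\alpha^*$ and Gaussian fluctuations.

The proof occupies the rest of the paper. Throughout, $q$ is large in terms of $\kappa$, and $N$ is large in terms of the ensemble. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide positive constants that depend \emph{only on $\kappa$}. The letter $K$ denotes positive constants that may depend on the ensemble, but not on $N$ or the graph. The formula for $R$ gives
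\[
q\le s,\qquad n_t\le s/(\kappa q).
\]
There are at most $N$ CNs. Two CNs are \emph{adjacent} if they share a VN, so each is adjacent to at most $s^2$ others.

\subsection{Dual Patterns and Low Weights}
A \emph{pattern} is a family $u=(u_c)$ with $u_c\in\code(c)^\perp$. Its support is $\{c:u_c\ne0\}$, and $j(u)$ is the size of the support. Placing the words $u_c$ on the VNs and adding them gives a dual codeword $\bar u$. We call $u$ \emph{thin} if $|\bar u|<\kappa s\,j(u)/2$.

The \emph{excess} of a set of CNs is its number of sockets minus its number of neighbouring VNs. Counting VN by VN shows that $|\bar u|$ is at least $\sum_c|u_c|$ minus twice the excess of the support. Hence the support of a thin pattern has excess greater than $\kappa s\,j(u)/4$. Put
\[
J=\lfloor N/s^2\rfloor,\qquad Y=1+\sum_{u\text{ thin},\ j(u)\le J}e^{j(u)} .
\]
At most $(e2^sN/j)^j$ patterns have $j(u)=j$. So at most $e^{O(N/s)}$ patterns have $j(u)\le J$.

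\begin{lemma}\label{lem:low}
There is an $\varepsilon=\varepsilon(\kappa)>0$, with $h(2\varepsilon)\le\frac\kappa2\log2$ and $\delta\le\frac12-2\varepsilon$, such that
\begin{align}
\E Z_d&\le\tbinom Nd^{-2}&&(1\le d\le2\varepsilon N),\label{eq:fm1}\\
\E Z_d&\le\exp\big(N[h(d/N)-h(\delta)+e^{-\Omega(s)}]\big)&&(\varepsilon N\le d\le N/2).\label{eq:fm2}
\end{align}
Both $L=\sum_{0\le d\le2\varepsilon N}Z_d$ and $Y$ tend to $1$ in mean square. In particular $Y=1$ whp.
\end{lemma}

\begin{proof}
Let $P$ be the probability that a given word of weight $d=\beta N$ is a codeword, where $0<\beta\le2\varepsilon$. We claim that $P\le\binom Nd^{-3}$. If $s\beta\le e^{-4}$, then \eqref{eq:small} and $s\le q^{1/\kappa}$ give $P\le(s\beta)^{qd/4}\le(\beta/e)^{3d}$, as required.

If $s\beta>e^{-4}$, the factor of CN $c$ in \eqref{eq:dual} is at most
\[
1-(1-2^{-n(c)})(1-e^{-2\kappa s\beta})\le e^{-\Omega(\min\{n(c),s\beta\})}.
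\]
Since $\min\{n(c),s\beta\}\ge n(c)\min\{1,\kappa q\beta\}$, we get $P\le e^{-\Omega(N\min\{1,q\beta\})}$. On the other hand, $h(\beta)\le\min\{h(2\varepsilon),\beta(5+\log s)\}$. The claim follows for small $\varepsilon$ and large $q$.

The claim gives \eqref{eq:fm1}, and also $\|L-1\|_2\le\sum_{1\le d\le2\varepsilon N}\binom Nd^{-1/2}\to0$. For \eqref{eq:fm2}, note that each sum in \eqref{eq:dual} is at most $1+2^{s/(\kappa q)}(1-2\varepsilon)^{\kappa s}\le1+e^{-\Omega(s)}$.

Now fix $u$ with $j(u)=j\le J$, and reveal the sockets of its support one at a time. Each meets an already seen VN with probability at most $2sj/N\le2\sqrt{j/N}$. So $u$ is thin with probability at most $4^{sj}(j/N)^{\kappa sj/8}$. As $j/N\le s^{-2}$,
\[
\|Y-1\|_2\le\sum_{j=1}^J\big[e^24^s(j/N)^{\kappa s/16-1}\big]^j\le\sum_{j=1}^J(j/N)^j\to0 .\qedhere
\]
\end{proof}

\subsection{A Cluster Expansion}
The following construction applies to any finite Tanner graph with our local codes, VN degrees at most $q$, and no multiple edges. Give each VN $v$ a variable $y_v$ in the rectangle
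\[
\mathcal D=\{y\in\mathbb C:\ \log(\delta/2)-1\le\operatorname{Re}y\le2,\ |\operatorname{Im}y|\le1\},
\]
and put $\theta_v=(1-e^{y_v})/(1+e^{y_v})$. Then $|\theta_v|\le1-\Omega(1)$. The weight of a pattern is $\theta^{\bar u}=\prod_v\theta_v^{\bar u_v}$. It factors over the connected components of the support.

A \emph{polymer} is a pattern that is not thin and has nonempty connected support. For a set $S$ of CNs, let $\Xi_S$ be the total weight of the patterns supported within $S$ all of whose components are polymers, including the zero pattern. Define
\[
F_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\log\Xi_{S'},\qquad F=\sum_SF_S,\qquad
\Psi=\sum_v\log(1+e^{y_v})-\sum_cn(c)\log2+F .
\]
The logarithms are continued from the point where all $y_v=0$, at which every $\Xi_S$ equals $1$. Thus $\log\Xi_S=\sum_{S'\subseteq S}F_{S'}$. The term $F_S$ depends only on the VNs joined to the sockets of $S$ and on their variables.

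\begin{lemma}\label{lem:cluster}
There is a $\lambda=\lambda(\kappa)\in(0,\varepsilon^2/4]$ such that the following holds with $\eta=e^{-\lambda s}$. No $\Xi_S$ vanishes, $F_S=0$ unless $S$ is nonempty and connected, and
\begin{equation}\label{eq:KP}
\sum_{S\ni c}|F_S|\,\eta^{-|S|}\le\eta\qquad\text{for every CN }c.
\end{equation}
If the graph is a forest, then $e^\Psi=\sum_xe^{\sum_vy_vx_v}$, where $x$ runs over the codewords.
\end{lemma}

\begin{proof}
Call two polymers incompatible if their supports meet or are adjacent. A cluster is a set of polymers that is connected under incompatibility. We use the theorem of Koteck\'y and Preiss \cite{KP}, which reads as follows. Suppose that $A,B\ge0$ are functions on polymers such that, for every polymer $u$,
\[
\sum_{u'\text{ incompatible with }u}|\theta^{\bar u'}|\,e^{A(u')+B(u')}\le A(u).
\]
Then $\Xi_S\ne0$, and $\log\Xi_S$ is a sum of terms $\phi(\Gamma)$, not depending on $S$, over the clusters $\Gamma$ supported within $S$. Moreover, the sum of $|\phi(\Gamma)|\exp\sum_{u'\in\Gamma}B(u')$ over the clusters with a member incompatible with $u$ is at most $A(u)$.

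Take $A=\eta j$ and $B=\lambda sj$. A given CN lies in at most $(es^2)^j$ connected sets of size $j$. So the sum in the hypothesis is at most
\[
j(u)(s^2+1)\sum_{j\ge1}\big(es^2\,2^{s/(\kappa q)}e^{\eta+\lambda s}\max_v|\theta_v|^{\kappa s/2}\big)^j .
\]
This is at most $\eta j(u)$ for small $\lambda$ and large $q$. By M\"obius inversion, $F_S$ collects the clusters with total support $S$. Taking for $u$ a polymer with support $\{c\}$ gives \eqref{eq:KP}.

In a forest, a connected set of $j$ CNs has excess $j-1$, so no pattern is thin. The last assertion is then the MacWilliams identity.
\end{proof}

For a graph from the ensemble, write $F(y)$ and $\Psi(y)$ when all $y_v=y$. Let $I=[\log(\delta/2),1]$. By \eqref{eq:KP} and Cauchy's estimates,
\begin{equation}\label{eq:deriv}
F,\ F',\ F'',\ F'''=O(\eta N)\qquad\text{for }\operatorname{Re}y\in I,\ |\operatorname{Im}y|\le1/2 .
\end{equation}

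\begin{lemma}\label{lem:mean}
For $y\in I$ and $z=e^y$, we have $b_k=1+O(\eta)$, and $b_k$ converges in distribution. Also
\[
|\E\Psi(y)-N\psi(y)|\le K,\qquad|\E\Psi'(y)-N\psi'(y)|\le K,\qquad\psi''(y)=\Omega(1).
\]
The solution $y^\circ$ exists and is unique, with $|y^\circ|=\Omega(1)$ and $\alpha^\circ=\delta+O(\eta)$.

If the ensemble is balanced at some $\alpha\in[\delta-s^{-2},1/2]$, then $y=-G'(\alpha)$ lies in $I$ and $\psi'(y)=\alpha$. For this $y$, there is a constant $b$ such that $b_k=b+O(\eta^k)$ surely.
\end{lemma}

\begin{proof}
Let $p_v=\partial\Psi/\partial y_v$, with all variables in $I$. The depth-$k$ neighbourhood of $v$ consists of $k$ generations of CNs together with all their VNs. By \eqref{eq:KP} and Cauchy's estimate, the sets with $|S|>k$ contribute at most $q\eta^{k+2}\le\eta^{k+1}$ to $p_v$. Hence $p_v$ is \emph{local}: it is determined to within $\eta^{k+1}$ by the depth-$k$ neighbourhood and the variables on it.

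Consider the random tree in which the root VN has $q$ child CNs and every other VN has $q-1$. Each CN is joined to its parent by a socket of class $(t,i)$ with probability $\rho_t/s_t$, independently. Cut the tree at depth $k$. By Lemma~\ref{lem:cluster}, $p_{\rm root}$ is the probability that the root equals $1$ when codewords are weighted by $z^{|x|}$. The sum-product recursion evaluates it as $a_kb_k/(1+a_kb_k)$. If only one child of the root is kept, it equals $zb_k/(1+zb_k)$. Locality now shows that $b_k=1+O(\eta)$, and that $b_k$ converges on the infinite tree.

Exploring a depth-$k$ neighbourhood in the ensemble reveals $O(s^{2k})$ sockets. The exploration can therefore be coupled with the random tree so that they differ by depth $k$ with probability $O(s^{4k}/N)$. If $k^*$ is the last depth at which they agree, then
\begin{equation}\label{eq:couple}
\E\,\eta^{k^*}\le\sum_{k\ge0}\eta^k\,O(s^{4k+4}/N)\le K/N .
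\end{equation}
The same holds for the neighbourhoods of two VNs, coupled with two disjoint independent trees.

Thus $|\E p_v-\omega(z)|\le K/N$. Summing over $v$ gives the estimate for $\E\Psi'$. Integrating from $\Psi(0)=NR\log2$ gives the estimate for $\E\Psi$.

By \eqref{eq:deriv} and Vitali's theorem, $\psi(y)-\log(1+e^y)+h(\delta)$ is analytic, and it and its first two derivatives are $O(\eta)$ on $I$. So $\psi''=\Omega(1)$, and
\[
\psi(y)-y\psi'(y)=h\big(e^y/(1+e^y)\big)-h(\delta)+O(\eta).
\]
The left side has derivative $-y\psi''(y)>0$ for $y<0$. The assertions about $y^\circ$ and $\alpha^\circ$ follow.

Finally, assume balance at $\alpha$, and put
\[
a=\sff^{-1}(\alpha),\qquad b=\frac{\alpha}{(1-\alpha)a},\qquad z=ab^{1-q}.
\]
Differentiating \eqref{eq:G} gives $\log z=-G'(\alpha)$. The estimate $b_1=1+O(\eta)$ shows that $\sff(e^y)=e^y/(1+e^y)+O(\eta)$ on $I$. Hence $a=\alpha/(1-\alpha)+O(\eta)$, $b=1+O(\eta)$, and $\log z\in I$. In the depth-$k$ tree, replace $z$ by $a$ on the last generation of VNs. By balance, all messages become exactly $a$ and $b$. By locality, this changes the root probabilities by $O(\eta^k)$. So $b_k=b+O(\eta^k)$ and $\omega(z)=ab/(1+ab)=\alpha$.
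\end{proof}

We can now define the estimate of the minimum distance used in Theorem~\ref{thm:main}:
\begin{equation}\label{eq:D}
D=\frac{\Psi(y^\circ)-\frac12\log N}{y^\circ}.
\end{equation}

\begin{lemma}\label{lem:clt}
The variances of $\Psi(y^\circ)$ and $\Psi'(y^\circ)$ are at most $KN$. If the ensemble is balanced at $\alpha^\circ$, then $\Var\Psi(y^\circ)\le K$. Otherwise $\Var\Psi(y^\circ)\ge N/K$, and $\Psi(y^\circ)$ is asymptotically normal.
\end{lemma}

\begin{proof}
Let $\tau$ range over the transpositions of two sockets of one layer. For a function $g$ of $\pi=(\pi_1,\dots,\pi_q)$, put
\[
\Delta_\tau g(\pi)=g(\pi\tau)-g(\pi),\qquad\mathcal L=\frac1N\sum_\tau\Delta_\tau,\qquad
\mathcal E(g)=-\E[g\,\mathcal Lg]=\frac1{2N}\sum_\tau\E(\Delta_\tau g)^2 .
\]
The random transposition generator $\mathcal L$ has spectral gap $1$ \cite{DS}, so $\Var g\le\mathcal E(g)$. Let $c(\tau)$ be the set of CNs that own the sockets of $\tau$. Only sets meeting $c(\tau)$ contribute to $\Delta_\tau F$. Hence $|\Delta_\tau\Psi|\le4$ on $\mathcal D$, and $|\Delta_\tau\Psi'|\le4$ on $I$. This proves the first assertion. From now on, $g=\Psi(y^\circ)-\E\Psi(y^\circ)$ and $\sigma^2=\Var g$.

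\emph{First differences.} Applying $\tau$ does not change the set of VNs joined to $c(\tau)$. It therefore preserves the distance from $c(\tau)$ to every CN. Choose $\tau$ uniformly, and suppose that the VNs at its sockets have disjoint trees as depth-$k$ neighbourhoods, with $k\ge1$. The CNs of these trees form a forest both before and after $\tau$ is applied. In both graphs they include every connected set of size at most $k$ that meets $c(\tau)$. Lemma~\ref{lem:cluster} then gives
\begin{equation}\label{eq:switch}
\Delta_\tau g=\log\frac{(1+a_kb_k')(1+a_k'b_k)}{(1+a_kb_k)(1+a_k'b_k')}+O(\eta^k),
\end{equation}
where $(a_k,b_k)$ and $(a'_k,b'_k)$ are the messages on the two edges.

In the balanced case, Lemma~\ref{lem:mean} gives $y^\circ=-G'(\alpha^\circ)$, and the messages are within $K\eta^k$ of constants. So $|\Delta_\tau g|\le K\eta^{k^*}$, and \eqref{eq:couple} yields $\sigma^2\le\mathcal E(g)\le K$.

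Suppose now that the ensemble is unbalanced at $\alpha^\circ$. If the limit of $b_k$ were a constant $b$, the limit of $a_k$ would be a constant $a$. Then \eqref{eq:DE} would give $\mu_{t,i}(a)=ab/(1+ab)=\alpha^\circ$ for all classes, which is balance. So the limit of $b_k$ is nondegenerate, and hence so is that of $a_k$. The four messages in \eqref{eq:switch} are independent in the tree model, and the logarithm vanishes only if $(a_k-a'_k)(b_k-b'_k)=0$. Letting $N\to\infty$ and then $k\to\infty$, we obtain $\mathcal E(g)\ge N/K$.

\emph{Second differences.} Let $c(\tau)$ and $c(\tau')$ be at distance $k$. If $\tau,\tau'$ are disjoint, this distance is the same in all four graphs involved in $\Delta_{\tau'}\Delta_\tau g$, and only sets meeting both $c(\tau)$ and $c(\tau')$ contribute. So $|\Delta_{\tau'}\Delta_\tau g|\le8\eta^k$. This also holds for overlapping transpositions, where $k=0$. At most $2s^{2k+1}N$ transpositions $\tau$ are at distance $k$ from a given $\tau'$. Hence, for every graph,
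\begin{equation}\label{eq:smooth}
|\Delta_\tau g|\le K,\qquad\sum_\tau|\Delta_{\tau'}\Delta_\tau g|\le KN .
\end{equation}
It follows that $|\Delta_{\tau'}\mathcal Lg|\le K$, so $\E(\mathcal Lg)^2\le KN$. The Cauchy--Schwarz inequality now gives $\sigma^2\ge\mathcal E(g)^2/\E(\mathcal Lg)^2\ge N/K$.

\emph{Normal limit.} Put
\[
T=\log N,\qquad U=\int_0^Te^{\xi\mathcal L}g\,\mathrm d\xi,\qquad\Gamma=\frac1{2N}\sum_\tau\Delta_\tau U\,\Delta_\tau g .
\]
The law of the transposition walk is invariant under conjugation, so $e^{\xi\mathcal L}g$ is an average of left translates of $g$. Thus $U$ satisfies \eqref{eq:smooth} with $KT$ in place of $K$. Consequently $|\Delta_{\tau'}\Gamma|\le KT$ and $\Var\Gamma\le KT^2N$.

We have $g=-\mathcal LU+e^{T\mathcal L}g$ with $\|e^{T\mathcal L}g\|_2\le\sigma/N$. Hence $\E\Gamma=-\E[g\,\mathcal LU]=(1+o(1))\sigma^2$, and $\Gamma/\sigma^2\to1$ in mean square. Let $X=g/\sigma$, and let $f$ be bounded with two bounded derivatives. Summation by parts and Taylor's formula give
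\[
\E[Xf(X)]=\frac1{2N\sigma}\sum_\tau\E[\Delta_\tau U\,\Delta_\tau f(X)]+o(1)=\frac{\E[\Gamma f'(X)]}{\sigma^2}+o(1)=\E f'(X)+o(1),
\]
the Taylor error being at most a constant times $TN/\sigma^3$. By Stein's characterization, $X$ converges to $\mathcal N(0,1)$.
\end{proof}

\subsection{Counting Codewords}
Let $\nu=2$ if all words of all local codes have even weight, and $\nu=1$ otherwise. Only weights divisible by $\nu$ can occur. Write $u^\ell\in\mathbb F_2^N$ for the part of a pattern in layer $\ell$, indexed by sockets.

If $\nu=1$, let $\mathcal U$ be the set of all patterns. If $\nu=2$, the possible values of $u^\ell$ come in complementary pairs. We choose from each pair one member of weight at most $N/2$, and let $\mathcal U$ consist of the patterns built from the chosen members. In both cases $\mathcal U$ contains every pattern with $j(u)\le J$, and
\begin{equation}\label{eq:U}
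\min\{|u^\ell|,\,N-|u^\ell|\}\ge\kappa^3s\,j(u^\ell)\qquad(u\in\mathcal U).
\end{equation}
Indeed, $|u^\ell|\ge\kappa s\,j(u^\ell)$ always. If $\nu=1$, some $\code_t^\perp$ lacks the all-one word, and the CNs of that type give $N-|u^\ell|\ge\kappa^2N\ge\kappa^2|u^\ell|$.

Put $\chi_u(x)=(-1)^{\bar u\cdot x}$. When $\nu$ divides $|x|$, the indicator that $x$ is a codeword equals $\nu^q2^{-M}\sum_{u\in\mathcal U}\chi_u(x)$. We split it as $V(x)+\tilde V(x)$, where $V$ collects the terms with $j(u)\le J$. Define
\[
W_d=\sum_{|x|=d}V(x),\qquad\Lambda_d=\Psi(y^\circ)-y^\circ d-\tfrac12\log N=|y^\circ|(d-D).
\]

\begin{lemma}\label{lem:saddle}
For every graph, $|W_d|\le KYe^{\Lambda_d}$. For every $B$ there is a $K_B>0$ such that, for large $N$, we have $W_d\ge e^{\Lambda_d}/K_B$ whenever $Y=1$ and $|d-\Psi'(y^\circ)|\le B\sqrt N$.
\end{lemma}

\begin{proof}
The number $W_d$ is the coefficient of $z^d$ in
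\[
\nu^q2^{-M}\sum_{j(u)\le J}(1+z)^{N-|\bar u|}(1-z)^{|\bar u|}.
\]
We apply Cauchy's formula on the circle $z=e^{y^\circ+\ii\xi}$, $|\xi|\le\pi$. The sum has $e^{O(N/s)}$ terms, each with $|\bar u|\le N/s$. For $|\xi|\ge1/2$ we have $|1+z|\le(1+|z|)e^{-\Omega(1)}$. By \eqref{eq:deriv}, this part of the circle contributes at most $e^{\Lambda_d-\Omega(N)}$.

For $|\xi|\le1/2$ we compare $\Xi^*=\sum_{j(u)\le J}\theta^{\bar u}$ with $e^F$. Write $u=u'+u''$, where $u'$ is the union of the thin components. Then $u'$ is thin or zero. Let $S$ be the set of CNs that are neither in nor adjacent to its support. The sum over $u''$ is $\Xi_S$, restricted by $j(u'')\le J-j(u')$. Dropping this restriction changes it by at most
\[
e^{j(u')-J}\sum_{u''}\big(e|\theta|^{\kappa s/2}\big)^{j(u'')}\le e^{j(u')-J}\big(1+e^{-\Omega(s)}\big)^N\le e^{j(u')-J/2}|e^F| .
\]
Also $|\log\Xi_S-F|\le(s^2+1)\eta\,j(u')\le j(u')$ by \eqref{eq:KP}. Summing over $u'$ gives
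\[
|\Xi^*e^{-F}-1|\le Y-1+Ye^{-J/2}.
\]
The contribution of this arc to $W_d$ is
\[
\frac{\nu^qe^{\Lambda_d}}{2\pi}\sqrt N\int_{-1/2}^{1/2}e^{\Psi(y^\circ+\ii\xi)-\Psi(y^\circ)-\ii\xi d}\;\Xi^*e^{-F}\,\mathrm d\xi .
\]
Since $F$ is real on $I$, \eqref{eq:deriv} shows that the exponent has real part at most $-\Omega(N\xi^2)$. This gives the upper bound.

Under the hypotheses of the lower bound, Taylor expansion shows that $\sqrt N$ times the integral is
\[
\sqrt{2\pi N/\Psi''}\,\exp\big(-(d-\Psi')^2/(2\Psi'')\big)+o(1),
\]
uniformly, with the derivatives taken at $y^\circ$. As $\Psi''/N$ is bounded above and away from zero, the lower bound follows.
\end{proof}

The variable $W_d$ fluctuates too much for an ordinary second moment argument. We therefore normalize by
\[
\Phi_d=e^{-\Lambda_d}\varphi(\Lambda_d),\qquad
\varphi(x)=\int_{-1}^1(1-|\xi|)^2e^{\ii\xi x}\,\mathrm d\xi=\frac{4(x-\sin x)}{x^3}.
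\]
The function $\varphi$ is even, and lies between two positive multiples of $1/(1+x^2)$. Let $\mathcal W$ be the set of multiples $d$ of $\nu$ with $|d-\delta N|\le N/s^2$. Call two words \emph{far} if their distance exceeds $2\varepsilon N$. Let $P_d$ be the number of ordered far pairs of codewords of weight $d$.

\begin{lemma}\label{lem:key}
For every $d\in\mathcal W$,
\[
\big|\E[\Phi_d(Z_d-W_d)]\big|\le e^{-\Omega(N/s)},\qquad
\big|\E[\Phi_d(P_d-2Z_dW_d+W_d^2)]\big|\le e^{-\Omega(N/s)} .
\]
\end{lemma}

\begin{proof}
\emph{Expansion of $\Phi_d$.} The difference $\Lambda_d-F(y^\circ)$ is deterministic. It equals $y^\circ(\alpha^\circ N-d)+O(\eta N)=O(N/s^2)$. Write $\Phi_d$ as an integral of $e^{(\ii\xi-1)\Lambda_d}$, and expand the exponential in powers of $F=\sum_SF_S$. Group the resulting products by the union of the sets involved. This gives $\Phi_d=\sum_S\Phi_{d,S}$, where $\Phi_{d,S}$ depends only on the VNs joined to the sockets of $S$. We have $\eta^{-|S\cup S'|}\le\eta^{-|S|}\eta^{-|S'|}$, and $\sum_S|F_S|\eta^{-|S|}\le\eta N$ by \eqref{eq:KP}. Hence, for every graph,
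\begin{equation}\label{eq:norm}
\sum_S|\Phi_{d,S}|\,\eta^{-|S|}\le e^{O(N/s^2)} .
\end{equation}

\emph{Cancellation.} Let $x,x'$ be words such that each of the values $(x_v,x'_v)=(1,0)$ and $(0,0)$ occurs at least $\varepsilon N$ times. Let $u,u'\in\mathcal U$, and put $\kappa'=\varepsilon\kappa^3/4$. Write $\E_S$ for expectation conditional on the VNs joined to the sockets of $S$. We claim that
\begin{equation}\label{eq:cancel}
\big|\E_S[\chi_u(x)\chi_{u'}(x')]\big|\le\eta^{\kappa'j(u)-|S|}.
\end{equation}
The expectation factors over the layers. Suppose that $m$ sockets of layer $\ell$ belong to $S$, and put
\[
k=\big\lceil\tfrac\varepsilon4\min\{|u^\ell|,N-|u^\ell|\}\big\rceil-m .
\]
If $k>0$, fix $k$ disjoint pairs among the other sockets, each containing a one and a zero of $u^\ell$. Call a pair \emph{good} if its two VNs have values $(1,0)$ and $(0,0)$, in either order. Exchanging the VNs of the first good pair is a measure-preserving involution. It reverses the sign of $\chi_u(x)$ and preserves $\chi_{u'}(x')$. So only the outcomes with no good pair contribute.

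Since $m+2k\le\varepsilon N/2$, each pair is good with probability at least $\varepsilon^2/4$, whatever the earlier pairs received. The layer thus contributes a factor of modulus at most $e^{-\varepsilon^2k/4}$, a bound which is trivially true for $k\le0$. By \eqref{eq:U}, the left side of \eqref{eq:cancel} is at most
\[
\min\big\{1,\ \exp\big(-\tfrac14\varepsilon^2s\,(\kappa'j(u)-|S|)\big)\big\}.
\]
As $\lambda\le\varepsilon^2/4$, this proves \eqref{eq:cancel}. Together with \eqref{eq:norm}, it gives
\begin{equation}\label{eq:char}
\big|\E[\Phi_d\,\chi_u(x)\chi_{u'}(x')]\big|\le e^{O(N/s^2)}\eta^{\kappa'j(u)} .
\end{equation}

\emph{Summation.} We have $\binom Nd2^{-M}\le e^{O(N/s^2)}$, and
\begin{equation}\label{eq:tail}
\sum_{j(u)>J}\eta^{\kappa'j(u)/2}\le\eta^{\kappa'J/4}\big(1+2^{s/(\kappa q)}\eta^{\kappa'/4}\big)^N\le e^{-\Omega(N/s)} .
\end{equation}
Since $Z_d-W_d=\sum_{|x|=d}\tilde V(x)$, the first assertion follows from \eqref{eq:char} with $x'=0$ and $u'=0$.

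Next, $d\le(1/2-\varepsilon)N$. So a far pair of words of weight $d$ satisfies the hypothesis of \eqref{eq:char} in both orders. Taking the geometric mean of the two bounds and using \eqref{eq:tail} twice, we get
\[
\Big|\E\Big[\Phi_d\sum_{x,x'\text{ far}}\tilde V(x)\tilde V(x')\Big]\Big|\le e^{-\Omega(N/s)},
\]
where the sum is over words of weight $d$.

For each $x$, at most $e^{h(2\varepsilon)N}\le2^{M/2}$ words are not far from $x$. Also $|V|\le2^{-M}e^{O(N/s)}$. Hence the sum over far pairs differs from $P_d-2Z_dW_d+W_d^2$ by at most $(Z_d+1)2^{-M/2}e^{O(N/s)}$. By \eqref{eq:fm2} and \eqref{eq:norm}, this difference contributes at most $e^{-\Omega(N)}$ to the expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The statements about $\omega$ and $y^\circ$ are contained in Lemma~\ref{lem:mean}. By Lemmas~\ref{lem:mean} and~\ref{lem:clt},
\begin{equation}\label{eq:loc}
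D=\alpha^\circ N+O_P(\sqrt N),\qquad\Psi'(y^\circ)=\alpha^\circ N+O_P(\sqrt N).
\end{equation}
In particular $|D-\delta N|\le N/(2s^2)$ whp. The numbers $\Lambda_d$, $d\in\mathcal W$, form an arithmetic progression with step $\nu|y^\circ|$. So $\sum_d\varphi(\Lambda_d)\le K$, and Lemma~\ref{lem:saddle} gives
\begin{equation}\label{eq:sumW}
\sum_{d\in\mathcal W}\Phi_d|W_d|\le KY .
\end{equation}
For $l>0$ put $m(l)=\inf_{x\ge|y^\circ|l}e^x\varphi(x)$. This tends to infinity with $l$.

\emph{Lower bound in (a).} By \eqref{eq:fm1} and \eqref{eq:fm2}, whp no nonzero codeword has weight below $(\delta-s^{-2})N$. By Lemma~\ref{lem:key} and \eqref{eq:sumW}, $\E\sum_{d\in\mathcal W}\Phi_dZ_d\le K$. A codeword of weight $d\in\mathcal W$ with $d\le D-l$ makes this sum at least $m(l)$. Therefore
\[
\Pr(\dmin\le D-l)\le K/m(l)+o(1).
\]

\emph{Upper bound in (a).} By linearity, each codeword is far from all but $L$ codewords. With $Z_d'=\max\{Z_d-L,0\}$, we thus have $P_d\ge(Z_d')^2$ and $0\le Z_d-Z_d'\le L$. Hence
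\[
P_d-2Z_dW_d+W_d^2+2L|W_d|\ \ge\ (Z_d'-W_d)^2\ \ge\ W_d^2\,\mathbf 1\{Z_d=0\}.
\]
Multiply by $\Phi_d$ and sum over $d$. Lemma~\ref{lem:key}, \eqref{eq:sumW} and Lemma~\ref{lem:low} give
\begin{equation}\label{eq:final}
\E\sum_{d\in\mathcal W}\Phi_dW_d^2\,\mathbf 1\{Z_d=0\}\le K\,\E[LY]+o(1)\le K .
\end{equation}
Let $d$ be the least multiple of $\nu$ with $d\ge D+l$, and fix $\gamma>0$. By \eqref{eq:loc} there is a $B$, independent of $l$, such that the event
\[
d\in\mathcal W,\qquad Y=1,\qquad|d-\Psi'(y^\circ)|\le B\sqrt N
\]
has probability at least $1-\gamma$ for large $N$. On this event, Lemma~\ref{lem:saddle} gives $\Phi_dW_d^2\ge m(l)/K_B^2$. By \eqref{eq:final} and Markov's inequality,
\[
\Pr(\dmin>D+l+2)\le\gamma+KK_B^2/m(l)
\]
for large $N$. Letting $l\to\infty$ and then $\gamma\to0$ completes the proof of (a). With \eqref{eq:loc}, it follows that $\dmin/N\to\alpha^\circ$ in probability.

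\emph{Parts (b) and (c).} Since $\psi(y^\circ)=y^\circ\alpha^\circ$, Lemma~\ref{lem:mean} gives
\[
\Big|\E D-\alpha^\circ N-\frac{\log N}{2|y^\circ|}\Big|\le K .
\]
Part (b) and the first statement of (c) now follow from (a) and Lemma~\ref{lem:clt}.

Finally, let the ensemble be balanced at every $\alpha\in(0,1/2]$. For $\alpha\in[\delta-s^{-2},1/2]$, the point $y=-G'(\alpha)$ satisfies $\psi'(y)=\alpha$, by Lemma~\ref{lem:mean}. As a function of $\alpha$, the quantity $\psi(y)-y\psi'(y)$ therefore has derivative $-y=G'(\alpha)$. It equals $R\log2$ at $\alpha=1/2$, so it coincides with $G(\alpha)$. Thus $\alpha^\circ$ is the only zero of $G$ in this interval. By \eqref{eq:fm1} and \eqref{eq:fm2}, $G<0$ on $(0,\delta-s^{-2}]$. Hence $\alpha^*=\alpha^\circ$ and $|y^\circ|=G'(\alpha^*)$.
\end{proof}

\end{document}
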